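# Chaining for Cache-Aided Delivery of Correlated Content

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation among the files of a library can reduce the load of a broadcast caching network. For $N$ files of equal entropy, Hassanzadeh, Tulino, Llorca and Erkip bounded the optimal average rate in terms of the number $G_\delta$ of files that are $\delta$-correlated with each file, using one threshold $\delta$ at a time. This paper gives an explicit bound that combines all thresholds and holds for every joint distribution and every number of receivers. In particular, a cache of size $M$ suffices for rate $\frac{6N}{M}\big(\int_0^1G_\delta^{-1/2}\,d\delta\big)^2$. If the numbers $G_\delta$ divide one another and $N$, the general bound is within a factor of 168 of the optimal rate of the worst library with these numbers, at every cache size and against arbitrary coded placement. Without divisibility, it is tight for the worst library up to factors of 336 in rate and 2 in memory. On an explicit family the new bound is $O(\log N)$, while their bound is $\Omega(N^{2/3})$ and the known two-level compression bound is $\Omega(\sqrt N/\log N)$.

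## I. Introduction

Receiver caches allow a sender to serve many different requests with one coded transmission [3]. For independent files, the optimal trade-off between cache size and delivery rate is known within a factor slightly above two [4]. A library of related recordings, camera views or document versions is not independent, and much less is known about its trade-off when there are many files and receivers.

Hassanzadeh et al. [1] describe such a library by its *$\delta$-ensembles*. The $\delta$-ensemble of a file consists of the files that determine it up to a fraction $\delta$ of its entropy. Their main result [1, Theorem 1] concerns $K$ receivers, $N$ files, and ensembles of common size $G_\delta$. It bounds the optimal average rate by

$$R^*(M)\le\inf_\delta\min\{\Psi_1^S,\Psi_2^S\}.\tag{1}$$

Here $\Psi_1^S$ is the rate of a graph-coloring delivery scheme, and

$$\Psi_2^S=(1-\delta)\Phi(K,N/G_\delta)+\delta\,\Phi(K,N),\qquad \Phi(K,\nu)=\nu\big(1-(1-1/\nu)^K\big).$$

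In this paper, we ask for the best bound on $R^*(M)$ that the numbers $G_\delta$ can support, and determine it up to absolute constants.

### A. Related Work

Besides [1], the closest work is [2]. It selects reference files, compresses every other file against one reference, and caches the two kinds of descriptions separately. Like (1), its bound uses a single threshold. Neither bound is shown to be order-optimal.

For general sources, [5] combines Gray–Wyner compression with coded caching. It obtains additive gaps for two files, and for three files with two receivers. The works [6], [7] allow many files but assume that they are assembled from independent shared blocks. The optimality results of [7] also assume uncoded placement. Our upper bound needs no such block structure, and our converse allows any placement.

Our scheme has the two-step form of [2], [5] and uses the multicast delivery of [3]. Summing increments over scales is Dudley's chaining idea [8]. The reference tree is the on-line nearest-neighbor graph (see [9]), with conditional entropy as the distance. Random sampling is used in a related way for rent-or-buy network design [10]. The square-root memory allocation and the subset-entropy method of our converse come from multi-level caching [11], and that method goes back to multilevel diversity coding [12].

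### B. Contributions

We consider files of equal entropy with an arbitrary joint distribution, and assume only that every $\delta$-ensemble has *at least* $G_\delta$ members. The contributions are as follows.

- We propose a scheme that delivers each file through a chain of references, and prove $R^*(M)\le28\Psi(M)$ for an explicit function $\Psi$ of the ensemble sizes (Theorem 1). Nothing is lost in memory, and the constant does not depend on the number of correlation scales.
- We construct a library with the given ensemble sizes and $R^*(M)\ge\Psi(M)/6$, provided the sizes divide one another and $N$. In general we obtain $\Psi(2M)/12$ (Theorem 3). This is optimality for the worst library, not for each library.
- We extend the upper bound, and the converse under divisibility, to files that are updated after placement, assuming that the sender keeps the originals (Theorems 2 and 3).
- We show that the new bound can be smaller than those of [1] and [2] by a power of $N$.

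### C. Paper Organization

Sec. II gives the model and Sec. III the scheme. Sec. IV states the upper bounds and Sec. V the converse. Sec. VI compares them with earlier bounds, and Sec. VII concludes. The longer proofs are in the appendices.

## II. Network Model and Problem Formulation

We use the model of [1] and write $[n]=\{1,\dots,n\}$. The files $W_1^F,\dots,W_N^F$ consist of $F$ i.i.d. copies of a finite-alphabet vector $(W_1,\dots,W_N)$. All files have the same entropy, normalized to $H(W_n)=1$. A sender reaches $K$ receivers over a shared error-free link. A scheme has three components.

- **Cache encoder.** Before the demands are known, receiver $k$ stores an arbitrary function $Z_k$ of the library, of at most $MF$ bits.
- **Multicast encoder.** A demand $\mathbf d$ is drawn uniformly from $[N]^K$, and the sender transmits a variable-length binary string $Y_{\mathbf d}$.
- **Multicast decoders.** Receiver $k$ estimates $W_{d_k}^F$ from $(\mathbf d,Y_{\mathbf d},Z_k)$.

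**Definition 1.** A pair $(M,R)$ is *achievable* if, along a sequence of schemes with $F\to\infty$, the error probability vanishes for every demand and $\limsup\mathbb E|Y_{\mathbf d}|/F\le R$. The function $R^*(M)$ is the lower boundary of the closure of the set of achievable pairs.

Let $\rho(x,y)=H(W_x|W_y)$. The $\delta$-ensemble of file $x$ is $\{y:\rho(x,y)\le\delta\}$. It contains $x$.

**Definition 2.** A *profile* is a nondecreasing, right-continuous map $\delta\mapsto G_\delta$ from $[0,1]$ to $[N]$ with $G_1=N$. A library *conforms* to it if every $\delta$-ensemble has at least $G_\delta$ members. The profile is *nested* if $G_\delta$ divides $G_{\delta'}$ whenever $\delta\le\delta'$. We write $\nu(\delta)=N/G_\delta$.

Every library covered by (1) conforms to the profile given by its ensemble sizes. We consider two settings.

- **Static setting.** The library does not change. This is the default.
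- **Dynamic setting.** After placement, new versions $V_n^F$ are generated by a memoryless channel $p(\mathbf v|\mathbf w)$. Each file is independently replaced by its new version with probability $\pi$, and receivers must decode the current version. We let the sender keep the original files, an input that the formal encoder in [1] does not have. We do not require $H(V_n)=1$.

## III. Proposed Chained Scheme

**Motivating Example.** Suppose the library splits into $n_1$ groups of $\rho$-diameter $\delta_1$, which split further into $n_2$ subgroups in total, of diameter $\delta_2$. Choose a reference in each group and subgroup. A file is then described by three strings: the group reference, the subgroup reference given it, and the file given the subgroup reference. Their rates are at most $1,\delta_1,\delta_2$.

Caching a fraction $q$ of $n$ strings of rate $\Delta$ costs memory $qn\Delta$ and gives delivery rate at most $\Delta/q$ [3]. Taking $q$ proportional to $n^{-1/2}$ at each level yields

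$$RM\le\big(\sqrt{n_1}+\delta_1\sqrt{n_2}+\delta_2\sqrt N\big)^2.$$

In general, ensembles overlap and occur at arbitrarily many scales. Also, the optimal rate reaches zero at the library entropy, so wasting a constant fraction of the memory can cost an unbounded factor in rate. We handle the first difficulty by ranking the files at random, and the second by splitting each description at a threshold.

The scheme has parameters $\tau\in[0,1]$, $s\in[N]$ and $t_1,\dots,t_s\in\{0,\dots,K\}$.

### A. Library Compressor

By the Slepian–Wolf theorem [13], a long segment of $W_x$ can be described at any rate above $\rho(x,y)$ so that a decoder holding the same segment of $W_y$ recovers it with vanishing error. We call such a description a *link*. Only finitely many links are used, so we omit the arbitrarily small excess rates and the rounding of lengths.

For each file $x$, fix a *list* of all files that starts with $x$ and is sorted by nondecreasing $\rho(x,\cdot)$. Its first $G_\delta$ entries lie in the $\delta$-ensemble of $x$.

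Cut the $F$ positions into $N!$ equal segments, one for each ranking of the files. Within a segment, let $x_i$ be the file of rank $i$, and form the following links.

1. **Tree links.** For $i\ge2$, the *parent* of $x_i$ is the first file $y$ in its list with rank below $i$. Describe $x_i$ given $y$, at rate $w_i=\rho(x_i,y)$. Describe $x_1$ on its own, at rate $w_1=1$. Cut each description into a *lower part* of rate $\min\{w_i,\tau\}$ and an *upper part* of rate $(w_i-\tau)^+$.
2. **Entry links.** For each file $n$, scan the first $G_\tau$ entries of its list. Let $e(n)$ be the first one with rank at most $s$. If there is none, let $e(n)$ be the one of smallest rank. Describe $n$ given $e(n)$, at rate $\rho(n,e(n))\le\tau$.

The *path* $\mathcal P(n)$ consists of $e(n)$ and its ancestors. On this segment, file $n$ is decoded from its entry link and the tree links of the files in $\mathcal P(n)$, starting from $x_1$.

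*Layer $i$* is the collection of the lower parts of the rank-$i$ tree links from all segments.

### B. Cache Encoder

Every receiver stores all upper parts. For $i\le s$, each string in layer $i$ is cut into $\binom K{t_i}$ equal pieces, labeled by the $t_i$-subsets of $[K]$. Receiver $k$ stores the pieces whose label contains $k$.

### C. Multicast Encoder

For each $i\le s$, the sender uses the shorter of two transmissions.

- It sends the whole of layer $i$.
- For each $S\subseteq[K]$ of size $t_i+1$ and each $k\in S$, it concatenates the pieces of layer $i$ that are labeled $S\setminus\{k\}$ and needed for file $d_k$. It zero-pads these $t_i+1$ strings to a common length and sends their XOR. Each $k\in S$ has cached the other $t_i$ strings and so recovers its own.

Finally, the sender transmits uncoded to each receiver its entry links and the lower parts of rank above $s$ on its paths. Every receiver now has all the links it needs.

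## IV. Performance of the Chained Scheme

### A. Static Library

Let $J_\delta$ be the smallest element of a uniformly random $G_\delta$-subset of $[N]$. Put

$$p_i(\delta)=\mathbb P(J_\delta=i),\qquad a_i(\delta)=\mathbb P(J_\delta>i),\qquad f_i(\delta)=p_i(\delta)+\frac{a_i(\delta)}i,$$

$$\Sigma_i=\int_0^\tau\nu\,p_i\,d\delta,\qquad \Delta_i=\int_0^\tau f_i\,d\delta,\qquad \Delta_0=\int_0^\tau a_s\,d\delta+\tau\sum_{i>s}f_i(\tau).$$

**Proposition 1.** For every conforming library and every demand, the scheme uses memory and rate at most

$$M=\int_\tau^1\nu\,d\delta+\sum_{i=1}^s\frac{t_i}K\Sigma_i,\qquad R=K\Delta_0+\sum_{i=1}^s\min\Big\{\Sigma_i,\frac{K-t_i}{t_i+1}\Delta_i\Big\}.\tag{2}$$

*Proof.* See Appendix A. ∎

Choosing the parameters gives the main result. For $\lambda\ge0$, define

$$\varphi_\lambda(\nu)=\min\{K,\ \nu,\ \sqrt{\lambda\nu},\ \lambda\nu\},\qquad \Lambda(\lambda)=\int_0^1\varphi_\lambda\Big(\frac N{G_\delta}\Big)d\delta,$$

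$$\Psi(M)=\sup_{\lambda\ge0}\ \{\Lambda(\lambda)-\lambda M\}.$$

One can view $\lambda$ as the price of memory. The four terms of $\varphi_\lambda$ then correspond to unicasting, broadcasting all content of a given scale, coded caching, and caching it in full.

**Theorem 1.** For all $K$ and $N$, every profile, and every static library that conforms to it,

$$R^*(M)\le28\,\Psi(M)\qquad(M\ge0),\tag{3}$$

$$R^*(M)\le\frac{6N}M\left(\int_0^1\frac{d\delta}{\sqrt{G_\delta}}\right)^2\qquad(M>0).\tag{4}$$

Both bounds also hold for the worst-case demand.

*Proof.* See Appendix B. ∎

### B. Dynamic Library

The dynamic bound of [1, Theorem 2] assumes independent original files. The next result allows correlation both across files and across versions.

**Theorem 2.** In the dynamic setting of Sec. II, suppose that the original library conforms to the profile and that $H(V_n|W_n)\le\varepsilon$ for every $n$. Then

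$$R^*(M)\le28\,\Psi(M)+\pi\varepsilon\,\Phi(K,N).$$

*Proof.* Deliver the requested originals by Theorem 1, and announce the updated set with $N$ bits. For each distinct requested file that was updated, send one Slepian–Wolf description of $V_n^F$ given $W_n^F$. The expected number of such files is $\pi\Phi(K,N)$. ∎

## V. Order Optimality for the Worst Library

**Theorem 3.** Fix $K$, $N$ and a profile. In each case below, one library satisfies the stated bound for all $M\ge0$, with no restriction on placement or delivery.

(a) If the profile is nested, there is a static library whose $\delta$-ensembles all have size exactly $G_\delta$ and for which $R^*(M)\ge\Psi(M)/6$.

(b) For any profile, there is a conforming static library with $R^*(M)\ge\Psi(2M)/12$.

(c) If the profile is nested, then for any $\pi$ and $\varepsilon$ there is a dynamic library satisfying the hypotheses of Theorem 2 with $R^*(M)\ge\frac17\big(\Psi(M)+\pi\varepsilon\Phi(K,N)\big)$.

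*Proof.* See Appendix C. ∎

For nested profiles, Theorems 1 and 3 give

$$\tfrac16\Psi(M)\ \le\ \sup_{\text{conforming libraries}}R^*(M)\ \le\ 28\,\Psi(M).$$

For these profiles, no valid bound that depends only on $K$, $N$, $M$ and the ensemble sizes can therefore improve on (3) by more than a factor of 168.

**Remark 1.** Some loss in memory is unavoidable in (b). If $N=3$ and $G_\delta=2$ on $[0,1)$, the files of any conforming library all determine one another, so $R^*(1)=0$. Yet $\Psi(1)\ge\Lambda(2/3)-2/3=1/3$.

## VI. Comparisons and Discussions

We first bound $\Psi_1^S$ from below, using the expression derived in [1, Appendices A and B]. Let $m=M/N$ and $x=\binom{K-1}{\ell-1}$.

The coefficient $\alpha(\ell,t)$ in [1, Lemma 1] equals $x^{t-1}$. Indeed, $\frac1d\binom{x-1}{d-1}=\frac1x\binom xd$, so $x\,\alpha(\ell,t)$ counts the maps $[t]\to[x]$ by the size $d$ of their image. By the binomial theorem, the coded-segment rate there is $K(1-m)\,\mathbb E[1/(1+T)]$, where $T$ is the maximum of at most $G_\delta$ independent $\mathrm{Bin}(K-1,m)$ variables.

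Now $\mathbb ET\le\ln\mathbb Ee^T\le\ln G_\delta+2Km$. Dropping the refinement rate and applying Jensen's inequality gives

$$\Psi_1^S\ge\frac{K(1-M/N)}{1+\ln G_\delta+2KM/N}.\tag{5}$$

### A. One Correlation Scale

As $K\to\infty$, the right side of (5) tends to $(N-M)/(2M)$, however strong the correlation. In contrast, a single pair $(\delta,G_\delta)$ in (4) already gives, for every $K$,

$$R^*(M)\le\frac{6N}M\Big(\delta+\frac{1-\delta}{\sqrt{G_\delta}}\Big)^2.$$

When the library splits into disjoint ensembles, this order is also achieved by [2]. The unbounded gain over [2] appears with several scales.

### B. Many Correlation Scales

Let $K=N=4^L$ and $M=(L+1)/2$. Take $\nu(\delta)=4^j$ on $[2^{-j},2^{1-j})$ for $j\in[L]$, and $\nu(\delta)=N$ on $[0,2^{-L})$. This profile is nested. It satisfies $\nu(\delta)\ge\min\{N,\delta^{-2}\}$ and $\int_0^1\sqrt\nu\,d\delta=\Lambda(1)=L+1$.

| Bound | Value |
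|---|---|
| Upper bound (1) | $\Omega(N^{2/3})$ |
| Upper bound of [2, Theorem 2] | $\Omega(\sqrt N/\log N)$ |
| Upper bound (4), for every conforming library | $12(L+1)$ |
| Lower bound of Theorem 3(a), for the worst library | at least $(L+1)/12$ |

For the first row, (5) gives $\Psi_1^S=\Omega(N/\log N)$. Also, $\Psi_2^S\ge(1-1/e)\big((1-\delta)\nu(\delta)+\delta N\big)$, which is $\Omega(N^{2/3})$ on both sides of $\delta=N^{-1/3}$.

For the second row, the bound of [2] is the minimum of $\Phi(K,N)=\Omega(N)$ and expressions $r(q_I)+\delta r(q_P)$, where

$$r(q)=\sum_{\ell=1}^K\binom K\ell q^{\ell-1}(1-q)^{K-\ell+1}\ge\frac{K(1-q)}{1+Kq},\qquad q_I+\delta(G_\delta-1)q_P=\frac{G_\delta M}N.$$

If $\delta\le N^{-1/4}$, then $q_I\le M/\sqrt N$. Otherwise $G_\delta\ge2$ for large $N$, so $q_P\le2MN^{-3/4}$. In both cases the expression is $\Omega(\sqrt N/M)$.

### C. Small Networks and Limitations

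Because of their constants, (3) and (4) are not smaller than (1) at every parameter value. For small networks, an elementary variant is useful.

Inequality (6) below with $\tau=0$, together with the chain rule, gives $H(W_1,\dots,W_N)\le\int_0^1\nu\,d\delta$. Split the positions into segments labeled by the $t$-subsets of $[K]$. Let each receiver store the jointly compressed library on the segments whose label contains it. The delivery of [3] then achieves the pair

$$\Big(\frac tK\int_0^1\nu\,d\delta,\ \frac{K-t}{t+1}\Big).$$

For the parameters $K=10$, $N=20$, $\delta=0.1$, $G_\delta=4$ used in [1], taking $t=3$ gives $R^*(2)\le1.75$. At that threshold, $\Psi_1^S>2$ by (5), and $\Psi_2^S>4.8$.

Our scheme is centralized, compresses across files before placement, and uses very long files. It bounds the same quantity as (1), but it does not retain the individually compressed placement that motivates [1].

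## VII. Conclusion

Chaining references across all correlation scales gives a rate-memory bound for equal-entropy files with any joint distribution. For nested profiles, it is within an absolute constant of the best bound that ensemble sizes can provide. For other profiles, the same holds up to a factor of two in memory. Ensemble sizes do not capture dependence among three or more files, so a particular library may admit a much smaller rate.

## Appendix A: Proof of Proposition 1

Summing lengths over all segments and dividing by $F$ is the same as taking an expectation over a uniformly random ranking.

**Lemma 1.** For a uniformly random ranking and every fixed file $n$,

$$\mathbb E\min\{w_i,\tau\}\le\Sigma_i,\qquad \sum_{i=1}^N\mathbb E(w_i-\tau)^+\le\int_\tau^1\nu\,d\delta,\tag{6}$$

$$\mathbb E\big[\min\{w_i,\tau\}\,\mathbf 1\{x_i\in\mathcal P(n)\}\big]\le\Delta_i,\tag{7}$$

$$\mathbb E\Big[\rho(n,e(n))+\sum_{i>s}\min\{w_i,\tau\}\,\mathbf 1\{x_i\in\mathcal P(n)\}\Big]\le\Delta_0.\tag{8}$$

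*Proof.* **Stored lengths.** Fix $\delta<1$ and a file $x$. If $x=x_i$ and $w_i>\delta$, then the smallest rank among the first $G_\delta$ entries of the list of $x$ is $i$, and it belongs to $x$. This has probability $p_i(\delta)/G_\delta$. Summing over $x$ gives

$$\mathbb P(w_i>\delta)\le\nu(\delta)\,p_i(\delta).$$

Integrating over $[0,\tau)$ gives the first part of (6). Integrating over $[\tau,1)$ and using $\sum_ip_i=1$ gives the second.

**Path lengths.** Reveal the ranks one file at a time, as follows. First scan the list of $n$ until $e(n)$ is determined. Then scan the list of $e(n)$ until its parent is found, then the list of that parent, and so on, revealing each rank when it is first needed. On reaching $x_1$, reveal the remaining ranks in a fixed order.

The next file to be revealed is always determined by the ranks already seen. Its rank is therefore uniform among the unused ranks. Hence the sequence of revealed ranks is a uniform permutation of $[N]$.

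When the search for the parent of a path file begins, that file has the smallest rank revealed so far. This holds for $e(n)$ in both cases of its definition. It then passes to the parent, because all files scanned before the parent have rank at least that of the child.

Let $E_i(\delta)$ be the event that, in the revealed sequence,

- $i$ precedes all of $1,\dots,i-1$, and
- none of $1,\dots,i-1$ is among the first $G_\delta$ terms.

The minimum of the first $G_\delta$ terms is distributed as $J_\delta$. If it is below $i$, the event fails, and if it equals $i$, the event holds. If it exceeds $i$, the relative order of $1,\dots,i$ is uniform, so the event has conditional probability $1/i$. Thus

$$\mathbb P(E_i(\delta))=f_i(\delta)\le1/i,\tag{9}$$

where the inequality follows from the first condition alone.

Suppose that $x_i\in\mathcal P(n)$ and $w_i>\delta$. For $i\ge2$, the parent of $x_i$ is the first revealed file with rank below $i$. It is not among the first $G_\delta$ entries of the list of $x_i$, so all of those entries, including $x_i$, are revealed before it. Hence $E_i(\delta)$ occurs. For $i=1$ the event always occurs. Integrating (9) over $[0,\tau)$ proves (7).

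**Uncoded lengths.** Suppose that $x_i\in\mathcal P(n)$ with $i>s$. Then $e(n)$ has rank at least $i$, so it was chosen as the minimum of the first $G_\tau$ revealed ranks. Also, $x_i$ is revealed before any smaller rank. Thus $E_i(\tau)$ occurs, and the sum in (8) has expectation at most $\tau\sum_{i>s}f_i(\tau)$.

Finally, $\rho(n,e(n))\le\tau$. If $\rho(n,e(n))>\delta$ for some $\delta<\tau$, then none of the first $G_\delta$ entries of the list of $n$ has rank at most $s$. This has probability $a_s(\delta)$, and integration completes (8). ∎

By (6), layer $i$ has length at most $\Sigma_iF$, and the cache size is at most the value in (2). By (7), any receiver needs at most $\Delta_iF$ bits of layer $i$. Each of the $\binom K{t_i+1}$ XORs therefore has length at most $\Delta_iF/\binom K{t_i}$, for a total of at most $\Delta_iF(K-t_i)/(t_i+1)$. By (8), the uncoded transmissions total at most $K\Delta_0F$. This proves Proposition 1. ∎

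## Appendix B: Proof of Theorem 1

### A. Moment Estimates and Proof of (4)

Fix $\delta$ and omit it from the notation. A given integer lies in the random $G$-subset with probability $1/\nu$, so $p_i\le1/\nu$. Sampling without replacement gives $a_i\le(1-1/\nu)^i\le e^{-i/\nu}$, and hence $\mathbb EJ=\sum_{i\ge0}a_i\le\nu$. It follows that

$$\sum_i\frac{\nu p_i}{\sqrt i}=\nu\int_0^\infty\mathbb P(J<z^{-2})\,dz\le\int_0^\infty\min\{\nu,z^{-2}\}\,dz=2\sqrt\nu,\tag{10}$$

$$\sum_i\sqrt i\,f_i=\mathbb E\Big[\sqrt J+\sum_{i<J}i^{-1/2}\Big]\le3\,\mathbb E\sqrt J\le3\sqrt\nu,\tag{11}$$

$$\sum_i(\nu p_i+if_i)=\nu+\mathbb EJ+\mathbb E(J-1)\le3\nu.\tag{12}$$

For any $q>0$, the choice $t=\min\{K,\lfloor Kq\rfloor\}$ satisfies

$$\frac tK\le q,\qquad\frac{K-t}{t+1}\le\frac1q.\tag{13}$$

Let $\Gamma=\int_0^1\sqrt\nu\,d\delta$. Take $\tau=1$ and $s=N$, so that $\Delta_0=0$. Choose $t_i$ by (13) with $q=M/(2\Gamma\sqrt i)$. By (10) the memory is at most $M$, and by (11) the rate is at most $6\Gamma^2/M$. This is (4).

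### B. A Good Pair for Every Price

Fix $\lambda>0$ and put $\mu=28\lambda$. We exhibit a pair $(M',R')$ of the form (2) with

$$R'+\mu M'\le28\,\Lambda(\lambda).\tag{14}$$

Let $\tau$ be the smallest $\delta$ with $\lambda\nu(\delta)\le1$, and let $\tau=1$ if there is none. Then

$$\varphi_\lambda(\nu)=\lambda\nu\ \text{ on }[\tau,1),\qquad \varphi_\lambda(\nu)=\min\{K,\nu,\sqrt{\lambda\nu}\}\ge1\ \text{ on }[0,\tau).\tag{15}$$

Set $y=\max\{K,K^2/\lambda\}$ and $s=\min\{N,\lceil y\rceil\}$.

**Layers $i\le s$.** If $i\le\mu$, take $t_i=0$. Otherwise choose $t_i$ by (13) with $q=1/\sqrt{\mu i}$. In both cases, layer $i$ contributes at most

$$\min\{i,\sqrt{\mu i}\}\,(\Sigma_i/i+\Delta_i)$$

to $R'+\mu M'$. These layers therefore contribute at most $\int_0^\tau A\,d\delta$ in total, where

$$A=\sum_{i\le s}\min\{i,\sqrt{\mu i}\}\Big(\frac{\nu p_i}i+f_i\Big).$$

By (12), $A\le3\nu$. By (10) and (11), $A\le5\sqrt{\mu\nu}$.

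For a third estimate, note that $\nu p_i/i+f_i\le2/i$, by $p_i\le1/\nu$ and (9). If $\lambda\ge K$, then $s\le K$, so $A\le2K$. If $\lambda<K$, then $y=K^2/\lambda\ge1$ and

$$\sum_{i\le s}i^{-1/2}\le2\sqrt{y+1}-1\le2\sqrt y,$$

so $A\le4\sqrt{\mu y}=4\sqrt{28}\,K$. Altogether,

$$A\le\min\{22K,\ 3\nu,\ 26.5\sqrt{\lambda\nu}\}.\tag{16}$$

**Uncoded transmissions.** If $s=N$, then $\Delta_0=0$. Otherwise $s\ge y$, and $e^{-z}\le\min\{1,1/z,1/(2\sqrt z)\}$ gives

$$Ka_s\le Ke^{-y/\nu}\le\min\{K,\ \nu,\ \tfrac12\sqrt{\lambda\nu}\}.\tag{17}$$

It remains to bound $K\tau\sum_{i>s}f_i(\tau)$. If $\tau=1$, this vanishes because $J_1=1$. If $\tau<1$, then $s/\nu(\tau)\ge\lambda y\ge K^2$, so

$$K\sum_{i>s}f_i(\tau)\le K\Big(1+\frac{\nu(\tau)}s\Big)e^{-s/\nu(\tau)}\le2Ke^{-K^2}<1.\tag{18}$$

The first inequality uses $\sum_{i>s}p_i=a_s$ and $\sum_{i>s}a_i/i\le s^{-1}\int_s^\infty e^{-z/\nu}dz$.

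Combining (15)–(18) with the cost of the upper parts gives

$$R'+\mu M'\le28\int_\tau^1\lambda\nu\,d\delta+27\int_0^\tau\varphi_\lambda(\nu)\,d\delta+\tau\le28\,\Lambda(\lambda).$$

This is (14).

### C. Proof of (3)

Let $R_A$ be the lower boundary of the closed convex hull of all pairs that are coordinatewise at least a pair (2). By memory sharing, $R_A$ bounds the optimal rate for both average and worst-case demands.

The function $R_A$ is convex, nonincreasing and lower semicontinuous. It is finite at zero (take $\tau=1$ and all $t_i=0$), and it vanishes for large $M$ (take $\tau=0$).

For $M>0$, take a supporting line of $R_A$ at $M$, with slope $-\mu$. If $\mu=0$, then $R_A(M)=0\le28\Psi(M)$. Otherwise, (14) with $\lambda=\mu/28$ gives

$$R_A(M)\le R'+\mu M'-\mu M\le28\big(\Lambda(\lambda)-\lambda M\big)\le28\,\Psi(M).$$

The case $M=0$ follows from lower semicontinuity, since $\Psi$ is nonincreasing. ∎

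## Appendix C: Proof of Theorem 3

### A. The Library

Choose $1=\delta_0>\delta_1>\dots>\delta_L=0$ so that $\nu$ has a constant value $\nu_j$ on $[\delta_j,\delta_{j-1})$. Put $\ell_j=\delta_{j-1}-\delta_j$.

- For (a), let $n_j=\nu_j$ and $\gamma=1$.
- For (b), let $n_j$ be the largest power of two not exceeding $\nu_j$, and let $\gamma=2$.

In both cases $n_j$ divides $n_{j+1}$, and $m_j:=\gamma n_j\ge\nu_j$.

Take independent *blocks* $B_{j,r}$ for $j\in[L]$ and $r\in\mathbb Z_{n_j}$, with $H(B_{j,r})=\ell_j$. Define

$$W_n=(B_{j,\,n\bmod n_j})_{j\in[L]}.$$

Then $H(W_n)=1$. Files that are congruent modulo $n_j$ share their first $j$ blocks, so they satisfy $\rho\le\delta_j$. Each residue class has at least $\lfloor N/n_j\rfloor\ge G_{\delta_j}$ members, so the library conforms to the profile. Files that are not congruent modulo $n_j$ satisfy $\rho\ge\delta_{j-1}$. In case (a), the ensembles therefore have exactly the prescribed sizes.

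Arrange the file indices on a cycle of length $N$. Consecutive members of a residue class modulo $n_j$ are at most $m_j$ apart. Indeed, every gap equals $n_j$, except that in case (b) the wrap-around gap may be up to $2n_j-1$. A window of $b$ consecutive indices with a uniform start thus meets a given class with probability

$$\frac1N\sum_{\text{gaps }u}\min\{u,b\}\ge\min\{1,b/m_j\}.\tag{19}$$

### B. An Entropy Inequality

Fix an achievable pair $(M,R)$, an integer $b\ge1$, and $\beta\in(0,1]$.

For each $k\in[K]$, independently, form a *batch* of codewords. With probability $1-\beta$ the batch is empty. Otherwise, draw a uniform demand $\mathbf d^{(k)}$ and include the codewords for the $b$ demands

$$\mathbf d^{(k)}+u(1,\dots,1)\pmod N,\qquad 0\le u<b.$$

Let $\Theta$ denote all these random choices, which are independent of the library. Let $X_k$ consist of $Z_k$ and batch $k$.

Each demand in a batch is uniform, and a binary string of mean length $O(F)$ has entropy at most its mean length plus $O(\log F)$. Hence

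$$H(X_k|\Theta)\le F(M+\beta bR)+o(F).\tag{20}$$

Let $S\subseteq[K]$ have size $g$. From $X_S=(X_k)_{k\in S}$ and $\Theta$, one can decode every file requested by a receiver in $S$ in a batch indexed by $S$. Within a nonempty batch, the $g$ receivers request independent windows. By (19), a given level-$j$ block belongs to one of these files with probability at least $P(m_j,g)$, where

$$P(m,g)=1-(1-z)^g,\qquad z=\beta\big[1-(1-\min\{1,b/m\})^g\big].$$

Let $\mathcal B_j$ denote the length-$F$ sequences of all blocks of levels $1,\dots,j$, and put

$$h_j(g)=\frac1{g\binom Kg}\sum_{|S|=g}H(X_S\mid\mathcal B_j,\Theta).$$

Han's inequality [14] states that the average entropy per element of the $g$-subsets of a family of random variables is nonincreasing in $g$. Applied conditionally, it shows that $h_j(g)$ is nonincreasing in $g$.

The difference $h_{j-1}(g)-h_j(g)$ is the average of $\frac1gI(X_S;\mathcal B_j|\mathcal B_{j-1},\Theta)$. Since the blocks are independent, Fano's inequality gives

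$$h_{j-1}(g)-h_j(g)\ge\frac{F\ell_jn_j}g\,P(m_j,g)-o(F).$$

For any $1\le g_1\le\dots\le g_L\le K$, Han's inequality and $h_L\ge0$ imply $h_0(1)\ge\sum_j[h_{j-1}(g_j)-h_j(g_j)]$. Together with (20), this yields

$$M+\beta bR\ge\frac1\gamma\sum_{j=1}^L\ell_j\,\frac{m_jP(m_j,g_j)}{g_j}.\tag{21}$$

### C. Choice of Parameters

Fix $\lambda>0$ and choose

$$(b,\beta,\kappa)=\begin{cases}\big(\lfloor6/\lambda\rfloor,\ 1,\ 0\big),&\lambda\le1,\\[2pt] \big(\lceil6/\lambda\rceil,\ 6/(\lambda b),\ 1/6\big),&\lambda>1.\end{cases}$$

Let $c=\lambda\beta b$. Then $5\le c\le6$ in the first case and $c=6$ in the second. In both cases,

$$\frac1{\lambda\beta}\le\frac1\lambda+\kappa,\qquad\frac2{\sqrt c}+\kappa\le1.\tag{22}$$

Define $g(m)=1$ for $m\le b$, and $g(m)=\min\{K,\lceil\sqrt{\lambda m/c}\,\rceil\}$ for $m>b$. This function is nondecreasing.

**Lemma 2.** For every $m\ge1$, the quantity $Q=\lambda mP(m,g(m))/g(m)$ is at least $\varphi_\lambda(m)$.

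*Proof.* If $m\le b$, then $Q=\lambda\beta m$. This equals $\lambda m$ when $\lambda\le1$, and it equals $6m/b\ge m$ when $\lambda>1$.

Now let $m>b$, and write $g=g(m)$ and $y=\sqrt{\lambda m/c}$. For $0<u<1$, Bernoulli's inequality $(1-u)^{-g}\ge1+gu/(1-u)$ gives

$$\frac1{1-(1-u)^g}\le\frac{g-1}g+\frac1{gu}.$$

Apply this with $u=z$, then with $u=b/m$, and use (22):

$$\frac1Q\le\frac{g-1}{\lambda m}+\frac1{\lambda mz}\le\frac{g-1}{\lambda m}+\frac{g-1}{g\lambda\beta m}+\frac1{cg}\le\frac{g^2-1+y^2}{cgy^2}+\frac\kappa m.$$

If $g=\lceil y\rceil$, then $g^2-1+y^2\le2gy$, so the first term on the right is at most $2/\sqrt{c\lambda m}$. Otherwise $g=K<y$, and that term is at most $2/(cK)$. In either case,

$$\frac1Q\le\frac{2/\sqrt c+\kappa}{\varphi_\lambda(m)}\le\frac1{\varphi_\lambda(m)}.\qquad∎$$

Multiply (21) by $\lambda$ and take $g_j=g(m_j)$. Since $c\le6$, $m_j\ge\nu_j$, and $\varphi_\lambda$ is nondecreasing, Lemma 2 gives

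$$\lambda M+6R\ge\Lambda(\lambda)/\gamma.$$

This inequality passes to the closure of the achievable pairs. Optimizing over $\lambda$ gives $R^*(M)\ge\Psi(\gamma M)/(6\gamma)$, which proves (a) and (b).

### D. Dynamic Library

Use the library of (a) and set $V_n=(W_n,D_n)$. The variables $D_n$ have entropy $\varepsilon$ and are independent of one another and of the originals.

Receiver $k$ decodes $W_{d_k}^F$ whether or not that file is updated. Adding the update pattern and all sequences $D_n^F$ to $\Theta$, the preceding proof again gives $R^*(M)\ge\Psi(M)/6$.

Next, condition on the original library, the demand and the update pattern. The caches are then fixed, so the codeword must convey $D_n^F$ for every distinct requested file that was updated. Fano's inequality gives $R^*(M)\ge\pi\varepsilon\Phi(K,N)$.

Adding six times the first bound to the second proves (c). ∎

## References

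[1] P. Hassanzadeh, A. M. Tulino, J. Llorca, and E. Erkip, "On coding for cache-aided delivery of dynamic correlated content," arXiv:1806.04753, 2018.

[2] P. Hassanzadeh, A. M. Tulino, J. Llorca, and E. Erkip, "Correlation-aware distributed caching and coded delivery," in *Proc. IEEE Information Theory Workshop*, 2016; arXiv:1609.05836.

[3] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[4] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.

[5] P. Hassanzadeh, A. M. Tulino, J. Llorca, and E. Erkip, "Rate-memory trade-off for caching and delivery of correlated sources," arXiv:1806.07333, 2018.

[6] Q. Yang and D. Gündüz, "Centralized coded caching of correlated contents," arXiv:1711.03798, 2017.

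[7] K. Wan, D. Tuninetti, M. Ji, and G. Caire, "On coded caching with correlated files," arXiv:1901.05732, 2019.

[8] R. M. Dudley, "The sizes of compact subsets of Hilbert space and continuity of Gaussian processes," *J. Funct. Anal.*, vol. 1, 1967.

[9] M. D. Penrose and A. R. Wade, "Limit theory for the random on-line nearest-neighbor graph," *Random Structures and Algorithms*, vol. 32, no. 2, 2008.

[10] A. Gupta, A. Kumar, and T. Roughgarden, "Simpler and better approximation algorithms for network design," in *Proc. ACM STOC*, 2003.

[11] J. Hachem, N. Karamchandani, and S. Diggavi, "Coded caching for multi-level popularity and access," *IEEE Trans. Inf. Theory*, vol. 63, no. 5, 2017; arXiv:1404.6563.

[12] J. R. Roche, R. W. Yeung, and K. P. Hau, "Symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, vol. 43, no. 3, 1997.

[13] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.

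[14] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, no. 2, 1978.
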